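# Optimal Distortion of Two-Terminal Fixed-Rate Quantization for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the best pair of separate fixed-rate vector quantizers for compressed sensing measurements of two correlated Gaussian $K$-sparse vectors with a common support. The dimensions, the correlation coefficient (less than one) and the sensing matrices are fixed. Each matrix has $M>K$ independent rows and is injective on $K$-sparse vectors. For every total rate $R$ and every noise standard deviation $\sigma\le1$, we prove that the optimal mean square error exceeds that of unquantized estimation by
$$2^{-R/K}+\sigma^{3-2(K-1)/M}\,2^{-R/M},$$
up to factors independent of $R$ and $\sigma$. We find the exact high-rate constant for each fixed $\sigma$. When the noise decreases with the rate and the first term dominates, we find the exact constant away from finitely many transitions. It is a step function governed by constant-weight codes. In this setting, the asymptotic lower-bound of Shirazinia, Chatterjee and Skoglund is thus replaced by matching upper- and lower-bounds.

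## 1. Introduction

Sensors in a network often observe related signals and must report to a fusion center (FC) without consulting each other. When the signals are sparse, compressed sensing (CS) reduces the number of measurements, and a vector quantizer (VQ) turns the measurements into bits. A basic question is how the smallest attainable mean square error (MSE) depends on the number of bits and on the measurement noise.

For a single sensor, lower-bounds based on revealing the support appear in [3, 4]. Nonasymptotic bounds on the loss caused by estimating from quantized data are given in [5], and random codebooks for sparse sources are studied in [6]. For several sensors, particular quantized CS schemes are analyzed in [7, 8]. High-resolution formulas for computing a function from separately companded scalars are derived in [9, 10].

The closest work is that of Shirazinia, Chatterjee and Skoglund [1, Theorem 2], with details in [2]. For two $K$-sparse sources in $\mathbb R^N$ with correlation coefficient $r$, they use the Gaussian rate region [11] to obtain, asymptotically in the total rate $R$,
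$$D\ge\max\{D_q^{(lb)},D_{cs}\},\qquad D_q^{(lb)}=\sqrt{(1-r^2)2^{-2R'/K}+r^22^{-4R'/K}}. \tag{1}$$
Here $R'=R-\log_2\binom NK$, and $D_{cs}$ is the minimum MSE (MMSE) without quantization. With noisy measurements, (1) reduces at high rate to $D\ge D_{cs}$. We are not aware of a published bound for their problem that has been shown to be attainable.

In this work, we keep the source model and the one-vector, fixed-rate codes of [1]. We assume a common noise level $\sigma\le1$ and sensing matrices of full row rank that are injective on $K$-sparse vectors. Our contributions are: *(1) Determining the optimal $D-D_{cs}$ within constant factors, simultaneously for all rates and noise levels. (2) Finding its exact constant when the noise vanishes fast enough with the rate, apart from finitely many transitions. (3) Finding its exact high-rate constant at every fixed noise level. (4) Improving the first term of (1) by an explicit factor, for arbitrary matrices and noise variances.*

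We use several earlier ideas. The splitting of the MSE is the one in [1]. The sensitivity matrices of Theorem 5 are vector versions of the sensitivity profiles of [9, 10], combined with locally quadratic quantization theory [12, 13]. Index reuse in distributed quantizers goes back to [14], and our constraints on it resemble the colorings of zero-error source coding [15, 16].

## 2. Distributed MMSE Estimation for CS

This section gives the measurement model and bounds on the MMSE estimator that are uniform in the noise level. Proofs not given in the text are in the appendices.

We use the joint sparsity model of [17, 1]. The support $\mathcal S$ is uniform on the set $\Omega$ of $K$-subsets of $\{1,\dots,N\}$, and $L\triangleq\binom NK$. The sources are $X_l=\Theta+Z_l$, $l\in\{1,2\}$. On $\mathcal S$, the entries of $\Theta$ and $Z_l$ are independent centered Gaussians with variances $r=\rho/(1+\rho)$ and $1-r$, respectively. All other entries are zero. Thus the non-zero coefficients $U=(U_1,U_2)$ are independent of $\mathcal S$, and
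$$U\sim\mathcal N(0,\Sigma),\qquad \Sigma=\begin{bmatrix}I_K&rI_K\\ rI_K&I_K\end{bmatrix}.$$
Terminal $l$ observes
$$Y_l=\Phi_lX_l+\sigma W_l,$$
where $W_1,W_2\sim\mathcal N(0,I_M)$ are independent of each other and of the sources. Symbols without a terminal index denote stacked vectors or block-diagonal matrices.

**Assumption 1.** *We have $1\le K<M\le N$, $0\le\rho<\infty$ and $0\le\sigma\le1$. Each $\Phi_l\in\mathbb R^{M\times N}$ has rank $M$, and every set of at most $2K$ of its columns is linearly independent.*

Any two fixed positive noise variances reduce to this model by rescaling $Y_l$ and $\Phi_l$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N,K,M,\rho,\Phi_1,\Phi_2$. Assumption 1 gives
$$\|x-x'\|\le C\|\Phi_l(x-x')\|\quad\text{for all $K$-sparse }x,x'. \tag{2}$$

Let $\sigma>0$. Write $\Phi_{l,S}$ for the columns indexed by $S$, $\mathcal V_{l,S}$ for their span, and $B_{l,S}$ for a matrix whose columns are an orthonormal basis of $\mathcal V_{l,S}^\perp$. The *$S$-coordinates* $(t_l,v_l)$ of $y_l$ are defined by
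$$y_l=\Phi_{l,S}t_l+\sigma B_{l,S}v_l.$$
In particular, $t_l=\Phi_{l,S}^+y_l$, where $+$ denotes the pseudoinverse.

Given $\mathcal S=S$, the coordinates $T$ and $V$ of $Y$ are independent. The vector $V$ is standard Gaussian, and $T\sim\mathcal N(0,\Sigma_S)$ with $\Sigma_S=\Sigma+\sigma^2(\Phi_S^\top\Phi_S)^{-1}$.

Let $p$ be the density of $Y$, let $p_S$ be its density given $\mathcal S=S$, and put $\pi_S=p_S/(Lp)$. As in [1, Proposition 1], the MMSE estimator is
$$g(y)=(g_1(y),g_2(y))\triangleq\mathbb E[X|y]=\sum_{S\in\Omega}\pi_S(y)g_S(y).$$
Here $g_S(y)$ vanishes off $S$, and its entries on $S$ are $H_St$, where $H_S=\Sigma\Sigma_S^{-1}=I+O(\sigma^2)$. Hence $\|g_S(y)\|$ and $\|g(y)\|$ are at most $C\|y\|$. Define
$$J_l=\partial g/\partial y_l,\qquad b_S(y)=1+\|y\|+\sigma^{-1}\operatorname{dist}(y,\mathcal V_{1,S}\times\mathcal V_{2,S}).$$

**Proposition 1.** *Let Assumption 1 hold with $\sigma>0$. For any $y$ and $S\in\Omega$, put $b=b_S(y)$.*

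*(i) We have $ce^{-Cb^2}\le\sigma^{2(M-K)}p_S(y)\le C$ and $\pi_S(y)\ge ce^{-Cb^2}$.*

*(ii) We have $\|\nabla g(y)\|\le Cb^2$ and $\nabla(\Phi g)(y)\succeq c\sum_{S'}\pi_{S'}(y)\Phi_{S'}\Phi_{S'}^\top$.*

*(iii) Let $(t,v)$ be the $S'$-coordinates of $y_l$ for some $S'\in\Omega$. Let $b'=b+\|v\|$ and $0<k\le1+\min_i|t_i|/\sigma$. For every $s\ge1$,*
$$1-\pi_{S'}(y)\le C_s(b'/k)^s,\qquad \|J_l(y)B_{l,S'}\|\le C_sb'^2(b'/k)^s.$$

We shall use the following consequence of (iii). Fix $\eta>0$ and let $\sigma\to0$. If $b_S(y)=O(\sigma^{-1/2})$ and the $S$-coordinates of at least one terminal satisfy $\min_i|t_i|\ge\eta$, then
$$\|g(y)-g_S(y)\|\le C\|y\|(1-\pi_S(y))=O(\sigma^s)\quad\text{for every }s. \tag{3}$$

## 3. System Description

A code of total rate $R$ consists of measurable encoders $\mathsf E_l:\mathbb R^M\to\{1,\dots,n_l\}$, with $n_1n_2\le2^R$, and a decoder. The decoder maps the indexes $I_l=\mathsf E_l(Y_l)$ to $\widehat X\in\mathbb R^{2N}$. The encoder regions may be disconnected, and the integers $n_1,n_2$ are part of the design.

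By orthogonality, the end-to-end MSE is
$$D\triangleq\frac{\mathbb E\|X-\widehat X\|^2}{2K}=\underbrace{\frac{\mathbb E\|X-g(Y)\|^2}{2K}}_{D_{cs}(\sigma)}+\underbrace{\frac{\mathbb E\|g(Y)-\widehat X\|^2}{2K}}_{D_q}.$$
For $\sigma=0$, we have $g(Y)=X$. We denote the infima over codes by $D^\star(R,\sigma)$ and $D_q^\star(R,\sigma)$. Throughout,
$$n=2^{R/2},\qquad\delta=2^{-R/K}=n^{-2/K},\qquad\gamma=3-\frac{2(K-1)}M.$$

## 4. Distributed Quantizer Design and Analysis

### 4.1. All rates and noise levels

By Proposition 1(iii), the residual $v$ matters only when a coefficient is comparable to $\sigma$. Our quantizer therefore describes the residual only in that case.

Let $[x]_\epsilon$ round each coordinate toward zero to a multiple of $\epsilon$. With $\phi(x)=x/(1+|x|)$, define the scalar quantizer $\chi_\epsilon(x)=\phi^{-1}([\phi(x)]_\epsilon)$. For $\epsilon\le1$, it has at most $3/\epsilon$ values, its output lies between $0$ and $x$, and
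$$|x-\chi_\epsilon(x)|\le\epsilon(1+|x|)^2. \tag{4}$$

Given a size parameter $\nu\ge1$, put $\epsilon=\nu^{-1/K}$ and $h=(\sigma^{M-K+1}/\nu)^{1/M}$. Terminal $l$ finds a support $\hat S_l$ whose subspace is nearest to $y_l$. From the $\hat S_l$-coordinates $(t,v)$, it computes
$$k=1+\lfloor\min_i|t_i|/\sigma\rfloor,\qquad m=1+\lfloor\|t\|+\|v\|\rfloor,\qquad\lambda=(h/\sigma)(km)^{M+1}.$$
It then outputs $\hat y_l=\Phi_{l,\hat S_l}\hat t+\sigma B_{l,\hat S_l}\hat v$, where
$$(\hat t,\hat v)=\begin{cases}([t]_{h/k},[v]_\lambda),&\lambda\le1,\\ (\chi_\epsilon(t),0),&\lambda>1.\end{cases} \tag{5}$$

**Proposition 2.** *Let Assumption 1 hold with $\sigma>0$, and put $\Xi=1+\|U\|+\|W\|$. The quantizer (5) has at most $C\nu$ outputs, and $\|\widehat Y\|\le C\Xi$. The error*
$$F=\|g(Y)-g(\widehat Y)\|+\sum_l\|\Phi_{l,\mathcal S}^+(Y_l-\widehat Y_l)\|$$
*satisfies, for every event $\mathcal E$,*
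$$\mathbb E[F^2;\mathcal E]\le C\big(\nu^{-2/K}\Pr(\mathcal E)^{1/2}+\sigma^\gamma\nu^{-2/M}\big). \tag{6}$$

No code improves on the excess MSE of this design by more than a constant factor.

**Theorem 3.** *Under Assumption 1, there are $c,C>0$ such that, for all $R\ge0$ and all $\sigma\in[0,1]$,*
$$c\big(2^{-R/K}+\sigma^\gamma2^{-R/M}\big)\le D^\star(R,\sigma)-D_{cs}(\sigma)\le C\big(2^{-R/K}+\sigma^\gamma2^{-R/M}\big).$$

The two terms are equal when $\delta=\sigma^{\tau^\star}$, where
$$\tau^\star=\frac{\gamma M}{M-K}=3+\frac{K+2}{M-K}.$$
Thus the sparsity $K$ controls the decay up to the rate $K\tau^\star\log_2(1/\sigma)$. Beyond it, the number of measurements $M$ takes over.

### 4.2. The exact constant at low noise

Let $G_d$ be Zador's constant: the least MSE per coordinate of a $\nu$-point quantizer for the uniform law on $[0,1]^d$ is asymptotic to $G_d\nu^{-2/d}$. The corresponding constant for a standard Gaussian vector is
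$$\Gamma_K=2\pi G_K(1+2/K)^{(K+2)/2}.$$
The Shannon lower-bound $G_K\ge1/(2\pi e)$ gives $\Gamma_K>1$.

An encoder may use one index for several supports and leave the choice among them to the other terminal. To measure the saving, call a nonempty set $\mathcal A\subseteq\Omega$ a *label*. A label is *$j$-separated* if $|S\setminus S'|>j$ for all distinct $S,S'\in\mathcal A$. Equivalently, it is a constant-weight code of Hamming distance at least $2j+2$.

Given nonnegative weights $w_1,w_2$ on the $j$-separated labels, put
$$|w_l|=\sum_{\mathcal A}w_l(\mathcal A),\qquad a_{l,S}=\sum_{\mathcal A\ni S}w_l(\mathcal A).$$
The pair is *admissible* if every $a_{l,S}$ is positive and $|\mathcal A\cap\mathcal A'|\le1$ whenever $w_1(\mathcal A)w_2(\mathcal A')>0$. For $0\le j\le K$, define
$$\kappa_j=\inf_{\text{admissible }w_1,w_2}|w_1||w_2|\Big(\frac1{2L}\sum_{l,S}a_{l,S}^{-2/K}\Big)^K. \tag{7}$$
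This finite-dimensional problem involves only $N$, $K$ and $j$. Section 5 shows that $\kappa_0=L$ and $\kappa_K=L^2$.

**Theorem 4.** *Under Assumption 1, let $R\to\infty$ and let $\sigma=\sigma(R)>0$ satisfy $\sigma^{\tau^\star}=o(\delta)$. Fix $j\in\{0,\dots,K\}$.*

*(a) If $\delta=o(\sigma^j)$, then $D_q^\star\ge(1-o(1))\Gamma_K\kappa_j^{1/K}\delta$.*

*(b) If $\sigma^{j+1}=o(\delta)$ or $j=K$, then $D_q^\star\le(1+o(1))\Gamma_K\kappa_j^{1/K}\delta$.*

*In particular, if $2^{-R/K}=\sigma^\tau$ for a fixed $\tau\in(0,\tau^\star)\setminus\{1,\dots,K\}$, then*
$$D^\star-D_{cs}\sim\Gamma_K\,2^{-(R-\log_2\kappa_j)/K},\qquad j=\min\{\lfloor\tau\rfloor,K\}.$$

The common support therefore costs exactly $\log_2\kappa_j$ bits. The steps arise because noise hides $j$ coefficients from one terminal with probability of order $\sigma^j$. Once this probability is much larger than the target excess MSE, the other terminal must distinguish the affected supports by itself.

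### 4.3. The exact constant at a fixed noise level

For a function $A$ on $Q\subseteq\mathbb R^d$ with values in the positive definite $d\times d$ matrices, define
$$\Lambda(A,Q)=dG_d\Big(\int_Q(\det A(x))^{1/(d+2)}dx\Big)^{(d+2)/d}.$$
For $\sigma>0$, let $A_1(y_1)=\int J_1^\top J_1\,p\,dy_2$ and $A_2(y_2)=\int J_2^\top J_2\,p\,dy_1$. Put $\Lambda_l=\Lambda(A_l,\mathbb R^M)$.

**Theorem 5.** *Under Assumption 1, fix $\sigma$ and let $R\to\infty$.*

*(a) If $\sigma=0$, then $D^\star\sim\Gamma_KL^{1/K}2^{-R/K}$.*

*(b) If $\sigma>0$, then $0<\Lambda_l<\infty$ and $D^\star-D_{cs}\sim K^{-1}\sqrt{\Lambda_1\Lambda_2}\,2^{-R/M}$.*

**Corollary 6.** *Fix $1\le K<N$ and $0\le\rho<\infty$. For arbitrary sensing matrices and noise variances, every code satisfies, as $R\to\infty$,*
$$D\ge\max\Big\{(1-o(1))\frac{\Gamma_K}{\sqrt{1-r^2}}\,D_q^{(lb)},\ D_{cs}\Big\}.$$

The factor gained over (1) always exceeds one, and it is unbounded as $\rho$ grows. Indeed, the constant in Theorem 5(a) does not depend on $\rho$. For clean measurements, the correlation gain that (1) inherits from long block codes is not available, to leading order, to a fixed-rate code for one vector pair.

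## 5. Design of Shared Indexes

We now bound (7) and give explicit labels.

**Proposition 7.** *We have $L=\kappa_0\le\kappa_1\le\dots\le\kappa_K=L^2$. For every prime power $q\ge N+2K$,*
$$\max\Big\{L,\binom{N-K+j}j^2\Big\}\le\kappa_j\le q^{\max\{K,2j\}}.$$
*If $K=2$ and $N\ge8$ is even, then $\kappa_1=(N-1)^2$.*

*Proof.* Monotonicity follows from the definition. Let $\bar a$ be the geometric mean of the $2L$ numbers $a_{l,S}$. By the arithmetic-geometric mean inequality, the last factor in (7) is at least $\bar a^{-2}$. Admissibility gives $|w_1||w_2|\ge\sum_Sa_{1,S}a_{2,S}\ge L\bar a^2$. Hence $\kappa_j\ge L$.

A $(K-j)$-set lies in at most one member of a $j$-separated label. Such a label therefore has at most $\binom N{K-j}/\binom Kj=L/\binom{N-K+j}j$ members. It follows that
$$|w_l|\ge\binom{N-K+j}j\frac1L\sum_Sa_{l,S}.$$
Multiplying over $l$ and using the same mean inequality gives the second lower-bound.

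For the upper-bounds, take two partitions of $\Omega$ into $j$-separated classes, such that classes from different partitions share at most one support. Unit weights show that $\kappa_j$ is at most the product of the numbers of classes. For $j=0$, use the one-class partition and the partition into singletons. For $j=K$, use singletons twice.

For general $j$, we use a polynomial construction in the manner of [18, 19]. Embed $\{1,\dots,N\}$ in $\mathbb F_q$ and put $f_S(x)=\prod_{i\in S}(x-i)$. Suppose $S\ne S'$ and the two polynomials agree at $s$ points outside $\{1,\dots,N\}$. Cancelling common factors and subtracting leaves a non-zero polynomial of degree less than $|S\setminus S'|$ with $s$ roots. Thus $|S\setminus S'|>s$.

Form the first partition from the values of $f_S$ at $j$ such points, and the second from its values at $\max\{j,K-j\}$ further points. All classes are $j$-separated. Together there are at least $K$ values, so they determine $S$.

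Finally, by the existence theorem for Room squares [20], the complete graph on an even number $N\ge8$ of vertices has two partitions into $N-1$ perfect matchings such that matchings from different partitions share at most one edge. This gives the last claim. ∎

For fixed $K$, the support cost is therefore $\max\{K,2j\}\log_2N+O(1)$ bits.

## 6. Numerical Illustration

We evaluate the formulas for $N=8$, $K=2$ and $M=5$, which are dimensions used in [1], with any matrices satisfying Assumption 1. The hexagonal value $G_2=5/(36\sqrt3)$ [12] gives $\Gamma_2=10\pi/(9\sqrt3)\approx2.015$. For clean measurements, the true high-rate distortion exceeds (1) by $3.7$ dB at $\rho=1$ and by $11.6$ dB at $\rho=100$.

Here $(\kappa_0,\kappa_1,\kappa_2)=(28,49,784)$ and $\tau^\star=13/3$. Along $2^{-R/2}=\sigma^\tau\to0$, Theorems 3 and 4 give the following.

| Range of $\tau$ | $D^\star-D_{cs}$ |
|---|---|
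| $0<\tau<1$ | $\sim\sqrt{28}\,\Gamma_2\,2^{-R/2}$ |
| $1<\tau<2$ | $\sim7\,\Gamma_2\,2^{-R/2}$ |
| $2<\tau<13/3$ | $\sim28\,\Gamma_2\,2^{-R/2}$ |
| $\tau\ge13/3$ | of order $\sigma^{13/5}2^{-R/5}$ |

## 7. Conclusions

Under Assumption 1, we determined the optimal excess MSE within constant factors at all rates and noise levels. We found its exact constant for fixed noise and on each step of the low-noise regime. Our constants are not uniform in the dimensions or as $\rho\to\infty$. We did not determine the exact constant at the transitions where $\delta$ is of order $\sigma^j$, $1\le j\le K$, or when $\sigma\to0$ with $\delta=O(\sigma^{\tau^\star})$.

## Appendix A. Proof of Proposition 1

In $S$-coordinates,
$$p_S(y)=c_S\,\sigma^{-2(M-K)}\varphi_{\Sigma_S}(t)\,e^{-\|v\|^2/2},$$
where $\varphi_{\Sigma_S}$ is the Gaussian density and $c_S$ does not depend on $\sigma$. Since $\Sigma\preceq\Sigma_S\preceq CI$, this proves (i).

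The density $\tilde p$ of $Y$ at noise level $\sqrt2\sigma$ obeys the same upper-bound. Hence
$$\mathbb E[e^{\|W\|^2/4}|y]=2^M\tilde p(y)/p(y)\le e^{Cb^2}.$$
Markov's inequality and integration of the tail give
$$\mathbb E[\|W\|^s|y]\le C_sb^s\qquad(s\ge1). \tag{8}$$

Differentiating Bayes' formula gives the standard identity $\nabla g=\sigma^{-2}\operatorname{Cov}(X,\Phi X|y)$, cf. [21]. Applying (2) to two independent posterior draws, we get
$$\operatorname{tr}\operatorname{Cov}(X|y)\le C\operatorname{tr}\operatorname{Cov}(\Phi X|y)=C\sigma^2\operatorname{tr}\operatorname{Cov}(W|y)\le C\sigma^2b^2. \tag{9}$$
This proves the first claim in (ii). The second follows from $\operatorname{Cov}(X|y)\succeq\sum_{S'}\pi_{S'}\operatorname{Cov}(X|y,S')$ and
$$\operatorname{Cov}(U|y,S')=\sigma^2(\Phi_{S'}^\top\Phi_{S'}+\sigma^2\Sigma^{-1})^{-1}\succeq c\sigma^2I.$$

For (iii), condition on $Y=y$. If $\mathcal S\ne S'$, then $X_l$ vanishes at some position of $S'$. By (2),
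$$\min_i|t_i|\le C\|\Phi_{l,S'}t-\Phi_lX_l\|\le C\sigma(\|v\|+\|W\|).$$
Thus $\mathcal S\ne S'$ implies $k\le C(b'+\|W\|)$, and (8) gives the bound on $1-\pi_{S'}$.

The vector $B_{l,S'}^\top\Phi_lX_l$ vanishes when $\mathcal S=S'$ and always has norm at most $\sigma(b'+\|W\|)$. By (8), its conditional second moment is at most $C_s\sigma^2b'^2(b'/k)^{2s}$. Since
$$J_lB_{l,S'}=\sigma^{-2}\operatorname{Cov}(X,B_{l,S'}^\top\Phi_lX_l|y),$$
the Cauchy–Schwarz inequality and (9) finish the proof. ∎

## Appendix B. Proof of Proposition 2

*Number of outputs.* The case $\lambda>1$ gives at most $L(3/\epsilon)^K\le C\nu$ outputs.

Now fix $(\hat S_l,k,m)$ with $\lambda\le1$, which forces $h\le\sigma$. One coordinate of $t$ has modulus in $[(k-1)\sigma,k\sigma)$ and so has at most $6\sigma k/h$ rounded values. Every other coordinate of $t$ has at most $3mk/h$ rounded values, and every coordinate of $v$ has at most $3m/\lambda$. The number of outputs is thus at most
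$$C\,\frac{\sigma k}h\Big(\frac{mk}h\Big)^{K-1}\Big(\frac m\lambda\Big)^{M-K}=C\nu\,\frac{k^Km^{M-1}}{(km)^{(M+1)(M-K)}}\le\frac{C\nu}{(km)^2}.$$
Summing over $(\hat S_l,k,m)$ gives $C\nu$.

*Error.* In both cases of (5),
$$\|t-\hat t\|\le C(\epsilon m^2+h/k),\qquad\sigma\|v-\hat v\|\le C\sigma m\lambda=Chm(km)^{M+1}. \tag{10}$$
Let $\xi_l$ be the sparse vector with entries $t$ on $\hat S_l$. The choice of $\hat S_l$ and (2) give
$$\|v\|\le\|W_l\|,\qquad\|\xi_l-X_l\|\le C\sigma\|W_l\|. \tag{11}$$
Let $\mu$ be the smallest modulus of an entry of $U$. From (11),
$$m\le C\Xi,\qquad\sigma+\mu\le C\sigma k\Xi,\qquad k\le C\Xi\ \text{ if }\hat S_l\ne\mathcal S. \tag{12}$$

Move from $Y$ to $\widehat Y$ along two segments. First change $v$ to $\hat v$ at both terminals, and then change $t$ to $\hat t$. No coordinate increases in modulus, and the entries of $\xi_l$ outside $\mathcal S$ are at most $C\sigma\Xi$ in modulus. Therefore $b_{\mathcal S}\le C\Xi$ along the whole path. In particular, $\|\widehat Y\|\le C\Xi$.

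Apply Proposition 1(iii) with $s=M+2$ on the first segment, and Proposition 1(ii) on the second. By (10), each terminal contributes at most $C\Xi^{2M+6}(\epsilon+h/k)$ to $\|g(Y)-g(\widehat Y)\|$.

The same bound holds for $\|\Phi_{l,\mathcal S}^+(Y_l-\widehat Y_l)\|$. Indeed, the residual contributes only if $\hat S_l\ne\mathcal S$, and then $k\le C\Xi$. By (12),
$$F\le C\Xi^{2M+7}\Big(\epsilon+\frac{h\sigma}{\sigma+\mu}\Big).$$

Fix an entry of $U$. Its density at $x$, multiplied by the conditional mean of $\Xi^{4M+14}$ given that it equals $x$, is bounded in $x$. Since $\int\sigma^2(\sigma+|x|)^{-2}dx=2\sigma$, summing over the entries gives
$$\mathbb E\big[\Xi^{4M+14}\sigma^2(\sigma+\mu)^{-2}\big]\le C\sigma.$$
Finally, $\sigma h^2=\sigma^\gamma\nu^{-2/M}$. Applying Cauchy–Schwarz to the term with $\epsilon$ yields (6). ∎

## Appendix C. Proof of Theorem 3

First let $\sigma>0$.

*Upper-bound.* If $n$ exceeds a suitable constant, use Proposition 2 with $\nu=n/C$ and decode by $g(\widehat Y)$. Otherwise, output zero, which gives $D_q\le1$.

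*Lower-bound.* We prove that every code satisfies
$$D_q\ge c\big(n_l^{-2/K}+\sigma^\gamma n_l^{-2/M}\big),\qquad l=1,2. \tag{13}$$
This suffices because $\min_ln_l\le n$. By symmetry, take $l=1$. For $|S_0|\le K$, define the convex set
$$\mathcal B_{l,S_0}=\{x+\sigma x':\ x\in\mathcal V_{l,S_0},\ x'\perp\mathcal V_{l,S_0},\ \|x\|,\|x'\|\le1\}.$$
Its volume is a constant times $\sigma^{M-|S_0|}$.

Let $\psi$ be the average, over supports $S\supseteq S_0$, of the uniform laws on $\mathcal B_{2,S}$. On $\mathcal B_{1,S_0}\times\mathcal B_{2,S}$ we have $b_S\le C$. Proposition 1(i) therefore gives $p(y)\,dy_2\ge c\sigma^{K-M}\psi(dy_2)$ for $y_1\in\mathcal B_{1,S_0}$. Put
$$f(y_1)=\int\Phi_1g_1(y)\,\psi(dy_2),\qquad z_i=\int\Phi_1\widehat X_1(i,\mathsf E_2(y_2))\,\psi(dy_2).$$
By Jensen's inequality,
$$D_q\ge c\sigma^{K-M}\int_{\mathcal B_{1,S_0}}\min_{i\le n_1}\|f(y_1)-z_i\|^2dy_1. \tag{14}$$
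By Proposition 1(i) and (ii),
$$\nabla f\succeq c\sum_{S\supseteq S_0}\Phi_{1,S}\Phi_{1,S}^\top\quad\text{on }\mathcal B_{1,S_0}. \tag{15}$$

Suppose that $\|f(x)-f(x')\|\ge c\|x-x'\|$ on a $d$-dimensional convex set of volume $a$. The points with $\min_i\|f-z_i\|\le s$ then have volume at most $Cn_1s^d$. Choosing $s$ to make this $a/2$ shows that the integral of $\min_i\|f-z_i\|^2$ over the set is at least $ca^{1+2/d}n_1^{-2/d}$.

For $|S_0|=K$, (15) lets us apply this estimate on each slice parallel to $\mathcal V_{1,S_0}$. Integrating over the slices in (14) gives $D_q\ge cn_1^{-2/K}$.

For $|S_0|=K-1$, every column of $\Phi_1$ occurs in (15), so $\nabla f\succeq cI_M$. We apply the estimate to the whole set and obtain
$$D_q\ge c\sigma^{K-M}\sigma^{(M-K+1)(1+2/M)}n_1^{-2/M}=c\sigma^\gamma n_1^{-2/M}.$$
This proves (13).

*Clean measurements.* It remains to show that, for fixed $R$,
$$D_q^\star(R,\sigma)\to D^\star(R,0)\quad\text{as }\sigma\to0. \tag{16}$$
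By (11), $D_{cs}\le C\sigma^2$. Fixing a noise realization that is no worse than average turns any code into a code for clean measurements. Hence $D^\star(R,\sigma)\ge D^\star(R,0)$.

Conversely, apply a fixed clean code to $\Phi_1\xi_1$ and $\Phi_2\xi_2$. With probability tending to one, $\hat S_1=\hat S_2=\mathcal S$. Since $\Sigma_S\to\Sigma$, the law of $\xi$ tends to that of $X$ in total variation. Its fourth moments are bounded, and $\xi\to X$ in $L^2$. The MSE therefore tends to that of the clean code, which proves (16). ∎

## Appendix D. A Weighted Form of Zador's Theorem

Zador's theorem [12, Theorem 6.2] states that, for a density $f$ on $\mathbb R^d$ with a finite moment of order greater than two, the least MSE with $\nu$ points is asymptotic to $\Lambda(fI,\mathbb R^d)\nu^{-2/d}$. For the standard Gaussian density $\varphi$ on $\mathbb R^K$, this constant is $K\Gamma_K$. We need the following routine consequence, in which $\|x\|_A^2=x^\top Ax$.

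**Lemma 8.** *Let $Q\subset\mathbb R^d$ be a finite union of nondegenerate compact boxes, and let $A$ be continuous and positive definite on $Q$. Fix $\theta>0$. There is $\beta_0>0$ such that the following hold for all large $\nu$.*

*(a) Some map $z$ with at most $\nu$ values satisfies $\sup_Q\|x-z(x)\|=O(\nu^{-1/d})$ and*
$$\int_Q\|x-z(x)\|_{A(x)}^2dx\le(\Lambda(A,Q)+\theta)\nu^{-2/d}.$$

*(b) If $|\mathcal C|\le\nu$ and a measurable $\omega:Q\to[0,1]$ satisfies $\int_Q(1-\omega)\le\beta_0$, then*
$$\int_Q\omega(x)\min_{z\in\mathcal C}\|x-z\|_{A(x)}^2dx\ge(\Lambda(A,Q)-\theta)\nu^{-2/d}.$$

*Proof.* We first show that the optimal integral with $\omega=1$ is asymptotic to $\Lambda(A,Q)\nu^{-2/d}$. For constant $A$ on a box, this is Zador's theorem after a linear change of variables.

In general, divide $Q$ into small boxes $Q_i$ on which $A$ is within a factor arbitrarily close to one of a constant matrix $A^{(i)}$. Allocating points in proportion to $|Q_i|(\det A^{(i)})^{1/(d+2)}$ proves the upper-bound.

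For the lower-bound, add a grid of $o(\nu)$ points whose mesh tends to zero. The distance to the best codevector then tends to zero uniformly. Slightly shrunken boxes therefore use disjoint sets of codevectors, and the size of each set tends to infinity. Apply the constant-matrix result on each box and combine the bounds by Hölder's inequality. Then let the shrinkage and the box sizes tend to zero.

Now add a grid of at most $\alpha\nu$ points to a codebook, with $\alpha$ small. Every squared error becomes at most $C'(\alpha\nu)^{-2/d}$, where $C'$ depends on $A$ and $Q$. Starting from a nearly optimal codebook of size $\lfloor(1-\alpha)\nu\rfloor$ gives (a). Starting from $\mathcal C$ shows that the integral in (b) is at least
$$(\Lambda(A,Q)-o(1))((1+\alpha)\nu)^{-2/d}-C'\beta_0(\alpha\nu)^{-2/d}.$$
Choose $\alpha$ small, and then $\beta_0$ small. ∎

## Appendix E. Proof of Theorem 4

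The hypothesis gives $\sigma\to0$ and $\sigma^\gamma n^{-2/M}=o(\delta)$. It also makes the error in (3) equal to $o(\sqrt\delta)$. We write $P_S$ and $\mathbb E_S$ for conditioning on $\mathcal S=S$. For small $\eta>0$, put
$$Q_\eta=\{t\in\mathbb R^K:\ \eta\le|t_i|\le1/\eta\text{ for all }i\}.$$

### E.1. Proof of (a)

It suffices to consider a sequence of codes along which $D_q/\delta$ has a finite limit. By (13) and $n_1n_2\le n^2$, both $n_l$ are of order $n$. Fix $\eta$. In this subsection, constants may depend on the sequence and on the parameters that we fix, but not on $R$.

Let $\mathcal G_{l,S}$ be the set of $y_l$ whose $S$-coordinates satisfy $t_l\in Q_\eta$ and $\|v_l\|\le\sigma^{-1/2}$. We use the same symbol for the event $Y_l\in\mathcal G_{l,S}$. Put $e_{l,S}=\mathbb E_S\|g_l(Y)-\widehat X_l\|^2$, so that
$$2KD_q=\frac1L\sum_{l,S}e_{l,S}=O(\delta).$$
In terms of the marginal densities,
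$$p_S(y)=\ell_S(t_1,t_2)\,p_{1,S}(y_1)\,p_{2,S}(y_2), \tag{17}$$
where $\log\ell_S$ is a quadratic polynomial whose coefficients are bounded uniformly in $\sigma$.

*Step 1: given the support, the other terminal does not help.* We show that there are points $z_i$ and a set $\mathcal G'\subseteq\mathcal G_{1,S}$, with $P_S(\mathcal G_{1,S}\setminus\mathcal G')\to0$, such that
$$e_{1,S}\ge(1-\eta)\,\mathbb E_S[\|T_1-z_{I_1}\|^2;\mathcal G']-o(\delta). \tag{18}$$

Let $\mathcal H=\{y_2:\|t_2\|\le C_0,\ \|v_2\|\le\sigma^{-1/2}\}$. Choose $C_0$ so that $P_S(Y_2\in\mathcal H|T_1=t)\ge1-\eta$ for all $t\in Q_\eta$ and all small $\sigma$.

On $\mathcal G_{1,S}\times\mathcal H$, (3) shows that the entries of $g_1$ on $S$ are $H_{11}t_1+H_{12}t_2+o(\sqrt\delta)$. Here $H_{11}$ and $H_{12}$ are blocks of $H_S$, and $H_{11}\to I$. Define
$$z(i,y_2)=H_{11}^{-1}\big(\widehat X_{1,S}(i,\mathsf E_2(y_2))-H_{12}t_2\big).$$
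The triangle inequality in $L^2$ gives
$$\mathbb E_S[\|T_1-z(I_1,Y_2)\|^2;\ \mathcal G_{1,S}\times\mathcal H]\le e_{1,S}+o(\delta). \tag{19}$$

Since $\ell_S\ge c$ on this set, some $y_2^0\in\mathcal H$ satisfies $\mathbb E_S[\|T_1-z(I_1,y_2^0)\|^2;\mathcal G_{1,S}]=O(\delta)$. Let $\mathcal G'$ be the part of $\mathcal G_{1,S}$ on which $\|T_1-z(I_1,y_2^0)\|\le\delta^{1/4}$. The discarded part has probability $O(\sqrt\delta)$.

On each set $\mathcal G'\cap\{I_1=i\}$ of positive probability, $T_1$ varies by at most $2\delta^{1/4}$. Let $t^i$ be one of its values, and let $z_i$ be its conditional mean under $P_S$. In the left side of (19), restrict to $\mathcal G'$ and replace $\ell_S(t_1,t_2)$ by $\ell_S(t^i,t_2)$. The replacement costs a uniform factor $1+o(1)$.

For each $i$ and $y_2$, the resulting integral over $y_1$ is smallest when $z(i,y_2)=z_i$. The remaining integral over $y_2$ equals $P_S(Y_2\in\mathcal H|T_1=t^i)\ge1-\eta$. This proves (18), and the same argument applies to terminal 2.

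*Step 2: labels.* For a small fixed $\beta>0$, define
$$\mathcal A_l(i)=\{S:\ P_S(\mathcal G_{l,S}\cap\{I_l=i\})\ge\beta/n\}.$$
Pass to a subsequence on which
$$w_l(\mathcal A)=\lim\frac{\#\{i:\mathcal A_l(i)=\mathcal A\}}n$$
exists for every nonempty $\mathcal A\subseteq\Omega$. Define $|w_l|$ and $a_{l,S}$ as in Section 4.2. Then $|w_1||w_2|\le1$, and $(a_{l,S}+o(1))n$ indexes have a label containing $S$. The other indexes cover a part of $\mathcal G_{l,S}$ of $P_S$-probability at most $\beta n_l/n$.

Apply Lemma 8(b) on $Q_\eta$ with $A=\varphi I$, $\theta=\eta$, the codebook $\{z_i:S\in\mathcal A_1(i)\}$, and
$$\omega(t)=P_S\big(\mathcal G'\cap\{S\in\mathcal A_1(I_1)\}\,\big|\,T_1=t\big).$$
The density of $T_1$ is $(1+o(1))\varphi$ uniformly on $Q_\eta$. Hence the condition on $\omega$ holds for large $R$ if $\beta$ was chosen small enough. With (18) and its counterpart at terminal 2, this gives
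$$\liminf\frac{e_{l,S}}\delta\ge(1-\eta)\big(\Lambda(\varphi I,Q_\eta)-\eta\big)\,a^{-2/K}\quad\text{for every }a>a_{l,S}. \tag{20}$$
In particular, $a_{l,S}>0$, and (20) also holds with $a=a_{l,S}$.

*Step 3: admissibility.* Let $S\ne S'$, and fix a position in $S\setminus S'$. By (3), the entry of $g_1$ at this position has modulus at least $\eta-o(1)$ whenever $y_1\in\mathcal G_{1,S}$ and $y_2$ is bounded and within $\sqrt\sigma$ of $\mathcal V_{2,S}$. Under the same conditions with $S'$ in place of $S$, the entry is $o(1)$. Any one decoder output therefore has error at least $\eta/3$ throughout one of these two situations.

Suppose that $S,S'\in\mathcal A_1(i_1)\cap\mathcal A_2(i_2)$. By (17), each situation occurs together with $(I_1,I_2)=(i_1,i_2)$ with probability at least $c/n^2$. This index pair contributes at least $c/n^2$ to $D_q$. There are thus only $O(\delta n^2)=o(n^2)$ such pairs. It follows that $w_1(\mathcal A)w_2(\mathcal A')=0$ whenever $|\mathcal A\cap\mathcal A'|\ge2$.

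Next suppose that $S,S'\in\mathcal A_1(i)$ and $1\le|S\setminus S'|\le j$. On the set $\mathcal B_{2,S\cap S'}$ of Appendix C, both $p_{2,S}$ and $p_{2,S'}$ are at least $c\sigma^{K-M}$. For each $y_2$ in this set, the decoder has a single output on $\{I_1=i\}$. By (17), this index contributes at least
$$\frac cn\,\sigma^{K-M}\sigma^{M-|S\cap S'|}\ge\frac{c\sigma^j}n$$
to $D_q$. There are only $O(n\delta/\sigma^j)=o(n)$ such indexes. Hence $w_1$ vanishes on labels that are not $j$-separated, and by symmetry so does $w_2$.

The pair $(w_1,w_2)$ is therefore admissible. Since $|w_1||w_2|\le1$, definition (7) gives $(2L)^{-1}\sum_{l,S}a_{l,S}^{-2/K}\ge\kappa_j^{1/K}$. Sum (20) over $l$ and $S$, and let $\eta\to0$. Since $\Lambda(\varphi I,Q_\eta)\to K\Gamma_K$, this proves (a). ∎

### E.2. Proof of (b)

Fix an admissible pair. Scaling both weights by the same factor does not change its cost in (7), so assume $|w_1||w_2|=1$. Fix small $\theta,\eta>0$.

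*Shared indexes.* At terminal $l$, assign the label $\mathcal A$ to $\lfloor(1-\theta)w_l(\mathcal A)n\rfloor$ indexes. For each $S$, attach to the indexes whose label contains $S$ the points of an optimal codebook for $T_l$ under $P_S$. The covariance of $T_l$ tends to $I_K$, so a linear change of variables shows that this codebook has MSE
$$(1+o(1))\,K\Gamma_K\big((1-\theta)a_{l,S}\big)^{-2/K}\delta. \tag{21}$$
Project the codevectors onto $[-1/\eta,1/\eta]^K$. This does not increase any error on $Q_\eta$.

If the $\hat S_l$-coordinates of $Y_l$ satisfy $t\in Q_\eta$, the terminal sends the shared index of the nearest codevector for $\hat S_l$.

*Private indexes.* Otherwise, the terminal sends $\widehat Y_l$ from (5), together with the ranking of all supports by $\operatorname{dist}(Y_l,\mathcal V_{l,S})$. Take $\nu=\theta'n$, where $\theta'$ is independent of $\eta$ and so small that the at most $L!\,C\nu$ private messages number at most $\theta|w_l|n$ at each terminal. Then $n_l\le|w_l|n$, so the rate constraint holds.

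*Decoder.* If both indexes are private, output $g(\widehat Y)$. If both are shared, let $S^\circ$ be the common member of their labels, and output zero if there is none. If only one is shared, let $S^\circ$ be the member of its label that the other terminal ranks first.

For a shared index, let $\tilde t_l$ be its codevector for $S^\circ$. For a private index, let $\tilde t_l=\Phi_{l,S^\circ}^+\widehat Y_l$. Output the vector with entries $H_{S^\circ}\tilde t$ on $S^\circ$ and zeros elsewhere. In every case, $\|g(Y)-\widehat X\|\le C_\eta\Xi$.

*Support errors.* The event $\Xi>\sigma^{-1/2}$ contributes $o(\delta)$ to the MSE, by the Gaussian tail bound. Outside this event and for small $\sigma$, (11) shows that a terminal sending a shared index has $\hat S_l=\mathcal S$.

The decoder can then choose a wrong support only if a private terminal $l$ ranks some $S'$ with $|\mathcal S\setminus S'|>j$ ahead of $\mathcal S$. This is impossible for $j=K$. For $j<K$, it implies $\operatorname{dist}(\Phi_lX_l,\mathcal V_{l,S'})\le2\sigma\|W\|$. By (2), at least $j+1$ entries of $U_l$ then have modulus at most $C\sigma\|W\|$. Conditioning on $W$ and integrating over these entries bounds the contribution by $C_\eta\sigma^{j+1}=o(\delta)$.

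*Quantization errors.* Outside these events, if at least one index is shared, (3) gives $g(Y)=g_{\mathcal S}(Y)+o(\sqrt\delta)$. Moreover,
$$\|g_{\mathcal S}(Y)-\widehat X\|^2\le(1+o(1))\sum_l\|T_l-\tilde t_l\|^2.$$
The term of a shared index is bounded in mean by (21). The term of a private index is at most $F^2$, and so is the whole squared error when both indexes are private.

By (11), the probability of a private index is at most $C\eta+o(1)$. Hence (6) gives
$$\limsup\frac{D_q}\delta\le\frac{\Gamma_K}{(1-\theta)^{2/K}}\cdot\frac1{2L}\sum_{l,S}a_{l,S}^{-2/K}+C\theta'^{-2/K}\sqrt\eta.$$
Let $\eta\to0$, then let $\theta\to0$, and take the infimum over admissible pairs. ∎

## Appendix F. Proofs of Theorem 5 and Corollary 6

*Theorem 5(a).* By (16), choose $\sigma(R)>0$ so small that $\sigma=o(\delta)$ and $D_q^\star(R,\sigma)=D^\star(R,0)+o(\delta)$. Apply Theorem 4 with $j=0$ and $\kappa_0=L$. ∎

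*Theorem 5(b).* Constants may now depend on $\sigma$. By Proposition 1(ii), $\|\nabla g(y)\|\le C(1+\|y\|)^2$ and $\nabla(\Phi g)\succ0$. Since $p$ is a Gaussian mixture, each $A_l$ is continuous, positive definite and of Gaussian decay. Thus $0<\Lambda_l<\infty$. Also, on every compact convex set there is $c'>0$ with
$$\|g(y)-g(y')\|\ge c'\|y-y'\|. \tag{22}$$

We begin with a local formula. Let $E_1,E_2$ be subsets of a fixed cube, partitioned into cells whose largest diameter tends to zero. Let $\zeta_l(y_l)$ be $y_l$ minus the Lebesgue centroid of its cell, and put $\Upsilon=\sum_l\int_{E_l}\|\zeta_l\|^2$. Minimizing over $\hat x$ that are constant on product cells,
$$\min_{\hat x}\int_{E_1\times E_2}\|g-\hat x\|^2p=\sum_l\int_{E_1\times E_2}\|J_l\zeta_l\|^2p+o(\Upsilon). \tag{23}$$
For constant $p$ and affine $g$, this is exact, because $\zeta_1$ and $\zeta_2$ are independent and centered under the uniform law on a product cell. In general, expand at the centroid of each product cell. Uniformly, $p$ is constant up to a factor $1+o(1)$, $J_l$ is constant up to $o(1)$, and $g$ is affine up to $o(\|\zeta_1\|+\|\zeta_2\|)$. The triangle inequality in $L^2$ then gives (23).

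For the lower-bound, consider codes with $D_q=O(n^{-2/M})$. By (13), both $n_l$ tend to infinity. Fix a cube $Q\subset\mathbb R^M$. Since $p$ is bounded below on $Q^2$, some $y_2^0\in Q$ satisfies
$$\int_Q\|g(y_1,y_2^0)-\widehat X(\mathsf E_1(y_1),\mathsf E_2(y_2^0))\|^2dy_1=O(n^{-2/M}).$$
Let $E_1$ be the set on which the integrand is at most $n^{-1/M}$. Then $|Q\setminus E_1|\to0$. By (22), the encoder regions meet $E_1$ in sets whose diameters tend to zero uniformly. Define $E_2$ in the same way.

Let $A_l^Q$ be defined like $A_l$, with the integration restricted to $Q$. It is positive definite, and restricting the integration further to $E_{3-l}$ changes it by $o(1)$, uniformly on $Q$. Formula (23) and Lemma 8(b), with $\omega$ the indicator of $E_l$, yield
$$2KD_q\ge(1-o(1))\sum_l\Lambda(A_l^Q,Q)\,n_l^{-2/M}.$$
Apply the arithmetic-geometric mean inequality and $n_1n_2\le2^R$. Letting $Q$ increase to $\mathbb R^M$ gives the lower-bound by monotone convergence.

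For the upper-bound, take $n_l=\lfloor\alpha_ln\rfloor$, where $\alpha_1\alpha_2=1$ and $\Lambda_1\alpha_1^{-2/M}=\Lambda_2\alpha_2^{-2/M}$. Fix a small $\theta>0$. Inside a cube $Q$, use Lemma 8(a) with at most $(1-\theta)n_l$ points. Outside $Q$, apply $\chi_\epsilon$ to each coordinate with $\epsilon=3(\theta n_l)^{-1/M}$, which uses at most $\theta n_l$ points. Call the result $\hat y_l$.

By (4) and the decay of $A_l$, a large enough fixed $Q$ gives
$$\int\|y_l-\hat y_l\|_{A_l}^2dy_l\le(\Lambda_l+O(\theta))\,n_l^{-2/M}. \tag{24}$$
For a constant $C'$ depending on $\theta$ and $Q$, we also have $\|y_l-\hat y_l\|\le C'n^{-1/M}(1+\|y_l\|)^2$ and $\|\hat y_l\|\le\|y_l\|+C'$.

Let $E_l$ be the union of the cells contained in a larger cube $Q'$. For large $n$, it contains any given compact subset of the interior of $Q'$. On $E_1\times E_2$, use the optimal decoder in (23). On each of these cells, $A_l$ is constant up to a factor $1+o(1)$, so the centroid is asymptotically at least as good as $\hat y_l$. The error on $E_1\times E_2$ is thus at most the sum of the right sides of (24), plus $o(n^{-2/M})$.

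Elsewhere, decode by $g(\widehat Y)$. This contributes at most
$$C''n^{-2/M}\,\mathbb E[(1+\|Y\|)^8;\ Y\notin E_1\times E_2],$$
where $C''$ does not depend on $Q'$. Let $R\to\infty$, then let $Q'$ increase to $\mathbb R^M$, and finally let $\theta\to0$. We obtain $2KD_q^\star\le(2\sqrt{\Lambda_1\Lambda_2}+o(1))2^{-R/M}$. ∎

*Corollary 6.* Fix a noise realization for which the conditional MSE is at most $D$. The two encoders become functions of $X_1$ and $X_2$, respectively. Theorem 5(a), with $M=N$ and $\Phi_l=I_N$, gives $D\ge(1-o(1))\Gamma_KL^{1/K}2^{-R/K}$. The claim follows from $D_q^{(lb)}\sim\sqrt{1-r^2}\,L^{1/K}2^{-R/K}$ and $D\ge D_{cs}$. ∎
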